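\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hx}{\hat{\xi}}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}

\title{Limits of Fixed-Order Moment Relaxations for Two-Stage\\ Wasserstein Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

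\begin{abstract}
Zhang and Zhong showed, under degree conditions, that a moment relaxation of fixed order $k$ solves a two-stage $p$-Wasserstein distributionally robust problem of radius $r$ within $O(r)$, provided that $p$ is even and the dual recourse variables are bounded.
We study what happens when each of these two hypotheses is dropped, for relatively complete linear recourse with a constant cost vector.
They left open whether preorder-based relaxations admit an effective bound on $k$ when the dual variables are unbounded.
The answer is negative, already for the newsvendor problem.
For a compact support, a fixed decision and interior samples, we show that these relaxations are either infinite at every order, or have gap $O(r)$ at a fixed order, or retain a gap $\Theta(k^{-2})$ as $r\to0$, and we characterize the three cases.
The lower bound survives the addition of any finite set of valid polynomial inequalities.
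For affine data on polyhedral supports, we identify exactly the recourse matrices that admit an order bound.
Finally, for $p=1$ with the $\ell_1$-norm, affine data and bounded variables, the standard relaxation of the usual lifting has worst-case gap $\Theta(r^{1-1/(4k-4)})$ at each order $k\ge2$.
\end{abstract}

\section{Introduction}

Data-driven $p$-Wasserstein distributionally robust optimization ($p$-WDRO) protects a decision against all distributions on a set $\Xi\subseteq\R^{n_0}$ that lie within Wasserstein distance $r$ of the empirical measure of samples $\hx^{(1)},\dots,\hx^{(N)}\in\Xi$.
By duality \cite{GK,MK}, it minimizes $f(x)+v_p(x;r)$ over $x\in X$, where $f$ is the first-stage cost and
\begin{equation}\label{eq:wdro}
v_p(x;r):=\inf_{\lambda\ge0}\Big\{\lambda r^p+\frac1N\sum_{i=1}^N\sup_{\xi\in\Xi}\big[F(x,\xi)-\lambda\|\xi-\hx^{(i)}\|^p\big]\Big\}.
\end{equation}
We write $v_0(x):=\frac1N\sum_iF(x,\hx^{(i)})$ for the empirical mean.
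In a two-stage problem, $F$ is the value of a linear program,
\begin{equation}\label{eq:recourse}
F(x,\xi)=\min_{x'\ge0}\{c^\top x'+d(\xi):Ax'=\beta_x(\xi)\}=\max_{u\in P}G_x(\xi,u).
\end{equation}
Here $A\in\R^{n_2\times m_2}$, the maps $B,b,d$ are polynomial, and
\[
\beta_x(\xi):=B(\xi)x+b(\xi),\qquad G_x(\xi,u):=\beta_x(\xi)^\top u+d(\xi),\qquad P:=\{u:g(u):=c-A^\top u\ge0\}.
\]
The support is $\Xi=\{\xi:h(\xi)\ge0\}$ for a tuple $h$ of polynomials.

Each supremum in \eqref{eq:wdro} is a nonconvex problem in $(\xi,u)$.
For $p=2$ and affine data, Hanasusanto and Kuhn \cite{HK} gave a copositive reformulation that is exact under complete recourse.
Zhang and Zhong \cite{ZZ} instead replaced each supremum by a moment relaxation.
Their main finding is that the order of this relaxation need not grow: a fixed order already has gap $O(r)$, so accuracy can be gained by collecting data and shrinking the radius.
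This differs from the usual convergence as the order tends to infinity, which Dizon et al.\ \cite{DHCLJ} established for piecewise polynomial losses on Archimedean supports.

Besides degree conditions, the two-stage theorem of \cite{ZZ} needs an even $p$ and a certified bound on $u$.
The polyhedron $P$ is bounded only under complete recourse, so a single hard capacity constraint can violate the second hypothesis.
Building on \cite{PR}, Zhang and Zhong gave an example with unbounded $P$ whose standard relaxation is infinite.
They noted that products of constraints repair that example, and left open whether the resulting preorder-based relaxations have an effective order bound \cite[Section~4.1]{ZZ}.
They also proposed an extension to $p=1$ \cite[Section~6]{ZZ}.
We address both problems.

\subsection{Outline of the moment relaxations}

For a tuple $q$ of polynomials, the truncated \emph{preorder} $\cT[q]_s$ consists of the sums $\sum_I\sigma_I\prod_{j\in I}q_j$ in which each $\sigma_I$ is a sum of squares (SOS) and each summand has degree at most $s$.
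The truncated \emph{quadratic module} $\cQ[q]_s$ allows only $|I|\le1$.
We put $\cT[q]:=\bigcup_s\cT[q]_s$.
We state the relaxations in SOS form, which has the same value as the moment form (Section~\ref{sec:cert}).

\medskip\noindent\textbf{Even $p$.}
Let $\|\cdot\|$ be the Euclidean norm and let $2k\ge\max\{p,\deg G_x\}$.
The preorder-based relaxation of order $k$ is
\begin{equation}\label{eq:relax}
v_{p,k}(x;r):=\inf_{\lambda\ge0,\,\gamma}\Big\{\lambda r^p+\frac1N\sum_{i=1}^N\gamma_i:\ \gamma_i+\lambda\|\xi-\hx^{(i)}\|^p-G_x\in\cT[g,h]_{2k}\ \text{for all }i\Big\}.
\end{equation}
The standard relaxation of \cite{ZZ} has $\cQ$ in place of $\cT$.
Its value is at least $v_{p,k}$, which is at least $v_p$.

\medskip\noindent\textbf{The case $p=1$.}
Take the $\ell_1$-norm in \eqref{eq:wdro}.
Suppose that $\Xi$ lies in an axis-parallel cube of side $D$ and that $\|u\|_2\le R$ on $P$.
For the $i$-th sample, substitute $\xi=\hx^{(i)}+\zeta^+-\zeta^-$ with $\zeta=(\zeta^+,\zeta^-)\in[0,D]^{2n_0}$, and replace the norm by $\mathbf 1^\top\zeta$.
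This usual lifting does not change \eqref{eq:wdro}.
Its standard relaxation is
\begin{equation}\label{eq:relax1}
v_{1,k}(x;r):=\inf_{\lambda\ge0,\,\gamma}\Big\{\lambda r+\frac1N\sum_{i=1}^N\gamma_i:\ \gamma_i+\lambda\mathbf 1^\top\zeta-G_x\in\cQ[g,h,R^2-\|u\|_2^2,\zeta,D\mathbf 1-\zeta]_{2k}\ \text{for all }i\Big\}.
\end{equation}

\subsection{Overview of main results}

The following assumption is in force throughout.

\begin{assumption}\label{as}
The cost vector $c$ does not depend on $\xi$, the sets $\Xi$ and $P$ have nonempty interiors, and $F$ is finite on $X\times\Xi$.
\end{assumption}

\begin{question}\label{q}
Does a fixed order still give an $O(r)$ gap when $P$ is unbounded, or when $p=1$? If it does not, how fast must the order grow?
\end{question}

Let $a_1,\dots,a_{m_2}$ be the columns of $A$, and let $L$ be the largest linear subspace of the cone $\cone(A)$ that they generate.
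Fix $x\in X$.
A \emph{certified rule} is a polynomial map $\pi$ with $A\pi=\beta_x$ and $\pi_j\in\cT[h]$ for all $j$.
One exists, for instance, if $\Xi$ is compact and \eqref{eq:recourse} has a strictly positive feasible solution at each $\xi\in\Xi$ (Remark~\ref{rem:rule}).
We call $\xi\in\Xi$ \emph{singular} if the maximum in \eqref{eq:recourse} is attained at two points $u^+,u^-$ with
\begin{equation}\label{eq:singular}
u^+-u^-\in L^\perp\qquad\text{and}\qquad \nabla_\xi G_x(\xi,u^+)\ne\nabla_\xi G_x(\xi,u^-).
\end{equation}
Thus a singular point is a kink of $F$ along an unbounded direction of the dual problem, in the sense that $L^\perp$ is the span of the recession cone of $P$.

\begin{theorem}\label{thm:tri}
Let $p$ be even and $\Xi$ compact.
Fix $x\in X$ and samples in the interior of $\Xi$.
There are constants $k_0,c_0,C>0$, depending on these data, such that the following holds for $0<r\le1$.
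\begin{enumerate}
\item[(i)] If there is no certified rule, then $v_{p,k}(x;r)=+\infty$ for every $k$.
\item[(ii)] If there is a certified rule and no sample is singular, then $v_{p,k}(x;r)-v_p(x;r)\le Cr$ for all $k\ge k_0$.
\item[(iii)] If there is a certified rule and some sample is singular, then for all $k\ge k_0$,
\[
c_0k^{-2}-Cr\ \le\ v_{p,k}(x;r)-v_p(x;r)\ \le\ C(k^{-2}+r).
\]
\end{enumerate}
\end{theorem}

In case (iii), no fixed order is consistent, and an order proportional to $r^{-1/2}$ is necessary and sufficient for an $O(r)$ gap.
Section~\ref{sec:lower} proves a stronger form of the lower bound.
It still holds after any finite set of polynomial inequalities valid on $\Xi\times P$ has been added, so it does not depend on how this set is described.
A positive gap also persists as $N\to\infty$ for i.i.d.\ data whose distribution has an interior singular point in its support.
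On an unbounded support, even $k\to\infty$ may not help: for the newsvendor problem with demand in $[0,\infty)$, the relaxation orders nothing, whatever the data (Example~\ref{ex:news}).

We next determine when an effective order bound exists.
An instance is \emph{affine} if $B,b,d,h$ are affine and $X$ is bounded.
The matrix $A$ is \emph{ray-independent} if the distinct rays generated by the nonzero projections of its columns onto $L^\perp$ are linearly independent.
This can be tested in polynomial time, since $L$ is spanned by the columns $a_j$ with $-a_j\in\cone(A)$.

\begin{theorem}\label{thm:matrix}
Let $p$ be even and let $A$ be a recourse matrix.
\begin{enumerate}
\item[(i)] If $A$ is ray-independent, then the lowest order $k=p/2$ suffices. Each affine instance with this matrix has a constant $C$ such that $v_{p,p/2}(x;r)-v_p(x;r)\le Cr$ for all $x\in X$, all sample sets and all $r>0$.
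\item[(ii)] Otherwise there are an affine instance with this matrix, with $X=[0,1]$, $\Xi=[-1,1]$, one sample and a convex quadratic $f$, and constants $c_0,C>0$ with the following property. For all $k\ge p/2$ and $r>0$, the optimal decision of the relaxation has optimality gap at least $c_0k^{-4}-Cr$ in the $p$-WDRO problem.
\end{enumerate}
\end{theorem}

For $p=1$, the answer to the first part of Question~\ref{q} is negative even when $P$ is bounded, and each order has its own exponent.

\begin{theorem}\label{thm:p1}
Consider \eqref{eq:relax1} for an affine instance.
Let $k\ge2$, let $\vartheta:=1/(4k-4)$, and let $\Lambda$ bound all $|\partial G_x/\partial\xi_j|$ for $x\in X$ and $\|u\|_2\le R$.
Then, for all $x\in X$, all sample sets and all $r>0$,
\begin{equation}\label{eq:p1up}
v_{1,k}(x;r)-v_1(x;r)\le\Lambda(2n_0D)^{\vartheta}\,r^{1-\vartheta}.
\end{equation}
The exponent is sharp.
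For $F=|\xi|$ with $\Xi=P=[-1,1]$, $D=2$, $R=1$ and the single sample $0$,
\[
v_1(x;r)=r\qquad\text{and}\qquad \tfrac1{64}\,r^{1-\vartheta}\le v_{1,k}(x;r)\le2\,r^{1-\vartheta}\qquad(0<r\le1).
\]
\end{theorem}

Hence an order proportional to $\log(1/r)$ is necessary in the worst case, and sufficient, for \eqref{eq:relax1} to have an $O(r)$ gap.

Several ingredients come from earlier work.
The absence of cancellation among leading terms on a set containing a cone is the basis of the stability theory of preorders \cite{KM,Net}.
The use of extremal polynomial inequalities to bound the degree of a certificate goes back to Stengle \cite{Ste}; see also Baldi and Slot \cite{BS}, who separate the quadratic module of the hypercube from its preorder.
Those two bounds concern specific descriptions of compact sets.
Polynomial decision rules are studied in \cite{BK}, and the correspondence between decision rules and linearizations of bilinear problems appears in \cite{AD,ZMMHV}.
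For $\infty$-Wasserstein balls, the consistency of local affine rules is analyzed in \cite{BSS,DH}.
There a rule has to be feasible only near its sample, whereas \eqref{eq:relax} forces feasibility on all of $\Xi$.
A simpliciality condition on the dual polyhedron also arises in \cite{Aff}, for the different question of when affine rules are exact.

Section~\ref{sec:prelim} collects the tools.
Theorems~\ref{thm:tri}, \ref{thm:matrix} and \ref{thm:p1} are proved in Sections~\ref{sec:pre}, \ref{sec:matrix} and \ref{sec:p1}, respectively.

\section{Preliminaries}\label{sec:prelim}

\subsection{Recourse problems and certificates}\label{sec:cert}

The recession cone of $P$ is $K:=\{w:A^\top w\le0\}$.
It is the polar of $\cone(A)$, so $K-K=L^\perp$.
For $l\in L$, the form $l^\top u$ is bounded on $P$.
Since $L$ is a face of $\cone(A)$, it is generated as a cone by the columns that it contains.
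We put $J_+:=\{j:a_j\notin L\}$.

On $\Xi$, the function $F(x,\cdot)$ is the maximum of finitely many polynomials $G_x(\cdot,u)$.
It is therefore Lipschitz if $\Xi$ is compact or the instance is affine, and then
\begin{equation}\label{eq:lip}
v_0(x)\le v_p(x;r)\le v_0(x)+\operatorname{Lip}(F(x,\cdot))\,r.
\end{equation}

We use three standard facts.
\begin{itemize}
\item If $\{q\ge0\}$ has nonempty interior, then $\cQ[q]_{2k}$ and $\cT[q]_{2k}$ are closed \cite[Theorem~2.5.2]{Nie}. By separation, for $\deg\varphi\le 2k$, the polynomial $\gamma-\varphi$ lies in one of these cones exactly when $\ang{\varphi,y}\le\gamma$ for every linear functional $y$ that is nonnegative on the cone and has $\ang{1,y}=1$. These functionals are the normalized truncated pseudo-moment sequences (tms) of \cite{ZZ}.
\item If $\Xi$ is compact, then every polynomial that is strictly positive on $\Xi$ lies in $\cT[h]$ (Schm\"udgen's theorem \cite{Sch}).
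\item An affine function that is nonnegative on a nonempty polyhedron is a nonnegative combination of $1$ and the defining affine functions (Farkas' lemma \cite{Schr}).
\end{itemize}

Our upper bounds for even $p$ rest on two identities.
For every polynomial map $\pi$,
\begin{equation}\label{eq:id1}
G_x=c^\top\pi+d-\pi^\top g+(\beta_x-A\pi)^\top u.
\end{equation}
If $\psi(u)$ is affine with $|\psi|\le\Lambda$ on $P$, then for every polynomial $\rho$ and every $r>0$,
\begin{equation}\label{eq:id2}
\frac{\rho^2}{2r}+\frac{r\Lambda^2}2-\rho\psi=\frac{(\rho-r\psi)^2}{2r}+\frac r2(\Lambda-\psi)(\Lambda+\psi).
\end{equation}
The last summand lies in $\cT[g]_2$ by Farkas' lemma.

\begin{lemma}\label{lem:quad}
Let $p\le 2k$ be even and let $M\ge0$.
If $\gamma_i+\frac Mr\|\xi-\hx^{(i)}\|^2-G_x\in\cT[g,h]_{2k}$ for all $i$, then $v_{p,k}(x;r)\le\frac1N\sum_i\gamma_i+2Mr$.
\end{lemma}

\begin{proof}
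The polynomial $1+s^{p/2}-s$ is nonnegative on $[0,\infty)$, so it equals $\sigma_0(s)+s\sigma_1(s)$ with $\sigma_0,\sigma_1$ SOS.
Substituting $s=\|z\|^2/r^2$ shows that $r+r^{1-p}\|z\|^p-\|z\|^2/r$ is SOS.
Hence $\lambda=Mr^{1-p}$ and the numbers $\gamma_i+Mr$ are feasible in \eqref{eq:relax}.
\end{proof}

\subsection{Univariate polynomial inequalities}

\begin{lemma}\label{lem:bern}
Let $m$ be a univariate polynomial of degree at most $n$.
\begin{enumerate}
\item[(a)] If $0\le m\le M$ on $[-1,1]$, then $|m'(0)|\le n\sqrt{Mm(0)}$.
\item[(b)] If $0\le m\le M$ on $[-\delta,\delta]$, then $|m''|\le Mn^2/\delta^2$ on $[-\delta/2,\delta/2]$.
\item[(c)] If $|m|\le M$ on $[-1,1]$, then $|m(s)|\le M(2|s|)^n$ for $|s|\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
These follow from classical inequalities \cite[Section~5.1]{BE}.
Part (c) is Chebyshev's inequality.
For the others, put $S(s):=2m(\delta s)/M-1$ and $T(\theta):=S(\cos\theta)$, with $\delta=1$ in (a).
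The Bernstein--Szeg\H{o} inequality $(T')^2+n^2T^2\le n^2$ gives (a).
It also gives $|T'|\le n$ and $|T''|\le n^2$.
Since $(1-s^2)S''=T''+sS'$, we obtain $|S''|\le\frac43(n^2+n/\sqrt3)\le2n^2$ for $|s|\le\frac12$ and $n\ge2$.
This proves (b), which is trivial for $n\le1$.
\end{proof}

\begin{lemma}\label{lem:fejer}
Let $D>0$, $n\ge1$ and $\omega_n:=4n(n+1)/(3D)$.
There is a polynomial $\kappa_n$, the square of a polynomial of degree $n$, such that
\[
1-\omega_nt\le\kappa_n(t)\le\frac1{1+\omega_nt}\qquad(0\le t\le D).
\]
\end{lemma}

\begin{proof}
Put $M=2n+1$ and $t=D\sin^2\theta$, so that $\omega_nt=\frac{M^2-1}3\sin^2\theta$.
Take the Fej\'er kernel $\kappa_n:=(\sin M\theta/(M\sin\theta))^2$.
It has the required form and satisfies
\[
1-\kappa_n=\frac4{M^2}\sum_{j=1}^{M-1}(M-j)\sin^2j\theta.
\]
The bound $\sin^2j\theta\le j^2\sin^2\theta$ gives $1-\kappa_n\le\omega_nt$.
Next, $|\sin M\theta|\le|\sin j\theta|+|\sin(M-j)\theta|$, so the Cauchy--Schwarz inequality yields
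\[
(M-j)\sin^2j\theta+j\sin^2(M-j)\theta\ge\frac{j(M-j)}M\sin^2M\theta.
\]
Summing over $j$ gives $1-\kappa_n\ge\frac{M^2-1}{3M^2}\sin^2M\theta=\omega_nt\kappa_n$.
\end{proof}

\section{Preorder-Based Relaxations with Unbounded Dual Variables}\label{sec:pre}

In this section $p$ is even and $x\in X$ is fixed.

\subsection{Proof of the lower bound}\label{sec:lower}

We allow arbitrary valid inequalities, and also an artificial bound $\|u\|\le R$.
The value $R=\infty$ means that this bound is omitted.
The support need not be compact.

\begin{theorem}\label{thm:lower}
Let $\xi^\circ$ be a singular point in the interior of $\Xi$, and let $q$ be a finite tuple of polynomials that are nonnegative on $\Xi\times P$.
There is $c_0>0$, and for each $k$ there is $\eta_k>0$, with the following property.
If $\hx\in\Xi$, $\|\hx-\xi^\circ\|\le\eta_k$, $\lambda\ge0$, $1+\lambda\le\eta_kR$ and
\begin{equation}\label{eq:certR}
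\gamma+\lambda\|\xi-\hx\|^p-G_x\in\cT[g,h,q,R^2-\|u\|^2]_{2k},
\end{equation}
then $\gamma\ge F(x,\hx)+c_0k^{-2}$.
\end{theorem}

The proof restricts $u$ to a copy of the dual polyhedron of the newsvendor problem.
It then extracts from \eqref{eq:certR} a bounded polynomial that lies below a corner and nearly touches it.

\begin{proof}
\emph{Step 1: the restriction.}
Take $u^\pm$ as in \eqref{eq:singular}, and write $u^+-u^-=w_1-w_2$ with $w_1,w_2\in K$.
Put
\[
u(z):=u^+-w_1+z_1w_1+z_2w_2,\qquad Z:=\{z\in\R^2_{\ge0}:z_1+z_2\ge1\}.
\]
Then $u(1,0)=u^+$, $u(0,1)=u^-$ and $u(Z)\subseteq P$.
Write
\[
G_x(\xi,u(z))=\varphi_0(\xi)-\varphi_1(\xi)z_1-\varphi_2(\xi)z_2.
\]
Since both $u^\pm$ are optimal, $\varphi_1(\xi^\circ)=\varphi_2(\xi^\circ)$.
By \eqref{eq:singular}, there is a unit vector $e$ with $a:=e^\top\nabla(\varphi_2-\varphi_1)(\xi^\circ)>0$.

Substitute $u=u(z)$ in all products of distinct entries of $(g,h,q)$, including the empty product.
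Denote the nonzero results by $\bar q_i(\xi,z)$.
Let $n_i$ be the degree of $\bar q_i$ in $z$, and let $q_i^*$ be its part of degree $n_i$ in $z$.
Each $\bar q_i$ is nonnegative on $\Xi\times Z$, so $q_i^*$ is nonnegative on $\Xi\times\R^2_{\ge0}$.
When $n_i=1$, write
\[
\bar q_i=\alpha_{i1}(\xi)z_1+\alpha_{i2}(\xi)z_2-\alpha_{i0}(\xi).
\]
On $\Xi$ we then have $\alpha_{ij}\ge0$ and $\alpha_{ij}\ge\alpha_{i0}$ for $j=1,2$.
Let $I_+:=\{i:n_i=1,\ \alpha_{i0}(\xi^\circ)>0\}$.
Choose a closed ball $\mathcal B\subseteq\Xi$ with center $\xi^\circ$ and radius $\delta>0$ on which $\alpha_{i0}\ge0$ for all $i\in I_+$.
None of these choices depends on $k$.

\emph{Step 2: the constant $c_0$.}
Let $m$ be a polynomial of degree at most $2k$ with
\begin{equation}\label{eq:sandwich}
0\le m\le\min\{\varphi_1,\varphi_2\}\quad\text{on }\mathcal B.
\end{equation}
For $0\le s\le\delta/2$, Lemma~\ref{lem:bern}(b) and Taylor's theorem give
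\[
2m(\xi^\circ)-Ck^2s^2\le m(\xi^\circ+se)+m(\xi^\circ-se)\le\varphi_1(\xi^\circ+se)+\varphi_2(\xi^\circ-se)\le2\varphi_1(\xi^\circ)-as+Cs^2,
\]
where $C$ is independent of $m$ and $k$.
Put $C_1:=\max\{2C,a/\delta\}$ and take $s=a/(2C_1k^2)$.
With $c_0:=a^2/(16C_1)$, we obtain
\begin{equation}\label{eq:corner}
\varphi_1(\xi^\circ)-m(\xi^\circ)\ge2c_0k^{-2}.
\end{equation}

\emph{Step 3: a limit of certificates.}
Fix $k$ and suppose that no $\eta_k$ works.
A certificate for $R=\infty$ is also one for every finite $R$, and $\gamma$ can always be increased.
Hence there are certificates \eqref{eq:certR}, indexed by $\nu$, with finite $R_\nu$ and
\[
\hx_\nu\to\xi^\circ,\qquad(1+\lambda_\nu)/R_\nu\to0,\qquad\gamma_\nu=F(x,\hx_\nu)+c_0k^{-2}.
\]
After the substitution $u=u(z)$, they read
\begin{equation}\label{eq:restricted}
\gamma_\nu+\lambda_\nu\|\xi-\hx_\nu\|^p-\varphi_0+\varphi_1z_1+\varphi_2z_2=\sum_i\tau_{i\nu}\,\bar q_i.
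\end{equation}
Here $\deg(\tau_{i\nu}\bar q_i)\le2k$, and $\tau_{i\nu}=\sigma+\sigma'\cdot(R_\nu^2-\|u(z)\|^2)$ for some SOS polynomials $\sigma,\sigma'$.
Define
\[
\tilde\tau_{i\nu}(\xi,z):=R_\nu^{n_i-1}\tau_{i\nu}(\xi,R_\nu z),\qquad\tilde q_{i\nu}(\xi,z):=R_\nu^{-n_i}\bar q_i(\xi,R_\nu z).
\]
There is a disc $\mathcal D$ centered at $0\in\R^2$ such that $\tilde\tau_{i\nu}\ge0$ on $\mathcal B\times\mathcal D$ for all large $\nu$.
Coefficientwise, $\tilde q_{i\nu}\to q_i^*$, and $\sum_i\tilde\tau_{i\nu}\tilde q_{i\nu}\to\varphi_1z_1+\varphi_2z_2$ by \eqref{eq:restricted}.

Fix $i$ and choose a closed ball in $\mathcal B\times(\mathcal D\cap\R^2_{>0})$ on which $q_i^*>0$.
On this ball, for large $\nu$, we have $R_\nu z\in Z$.
So all summands are nonnegative there, their sum is bounded, and $\tilde q_{i\nu}$ is bounded away from zero.
Thus $\tilde\tau_{i\nu}$ is uniformly bounded on the ball.
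As its degree is bounded, so are its coefficients.
After passing to a subsequence, $\tilde\tau_{i\nu}\to\tau_i^*$ for all $i$, where
\[
\sum_i\tau_i^*q_i^*=\varphi_1z_1+\varphi_2z_2,\qquad\tau_i^*\ge0\ \text{ on }\mathcal B\times\mathcal D.
\]

\emph{Step 4: the contradiction.}
The sum of the terms with $n_i=0$ is nonnegative on $\mathcal B\times\mathcal D$ and vanishes at $z=0$.
It therefore has no part linear in $z$.
Neither do the terms with $n_i\ge2$.
Setting $\mu_i(\xi):=\tau_i^*(\xi,0)$, we get
\[
\varphi_j=\sum_{i:\,n_i=1}\mu_i\alpha_{ij}\quad(j=1,2),\qquad\mu_i\ge0\ \text{ on }\mathcal B.
\]
Hence $m:=\sum_{i\in I_+}\mu_i\alpha_{i0}$ has degree at most $2k$ and satisfies \eqref{eq:sandwich}.

Now evaluate \eqref{eq:restricted} at $\xi=\hx_\nu$ and $z=(1,0)$.
The left-hand side is $\gamma_\nu-G_x(\hx_\nu,u^+)$, which tends to $c_0k^{-2}$.
All terms on the right are nonnegative for large $\nu$.
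If $n_i=1$, then $\tau_{i\nu}(\hx_\nu,(1,0))=\tilde\tau_{i\nu}(\hx_\nu,(1/R_\nu,0))\to\mu_i(\xi^\circ)$.
Therefore
\[
c_0k^{-2}\ge\sum_{i:\,n_i=1}\mu_i(\xi^\circ)\big(\alpha_{i1}(\xi^\circ)-\alpha_{i0}(\xi^\circ)\big)\ge\varphi_1(\xi^\circ)-m(\xi^\circ),
\]
which contradicts \eqref{eq:corner}.
\end{proof}

Let $v_{p,k}^{q,R}$ denote the value of \eqref{eq:relax} with the preorder in \eqref{eq:certR}.

\begin{corollary}\label{cor:lower}
In the setting of Theorem~\ref{thm:lower}, suppose that each sample has an optimal dual solution of norm less than $R$.
Let $\theta$ be the fraction of samples within distance $\eta_k$ of $\xi^\circ$.
Then for every $r>0$,
\[
v_{p,k}^{q,R}(x;r)\ge v_0(x)+\min\big\{\theta c_0k^{-2},\ (\eta_kR-1)r^p\big\}.
\]
\end{corollary}

\begin{proof}
Evaluating the $i$-th certificate at $\hx^{(i)}$ and such a dual solution gives $\gamma_i\ge F(x,\hx^{(i)})$.
If $1+\lambda\le\eta_kR$, apply Theorem~\ref{thm:lower}.
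Otherwise $\lambda r^p\ge(\eta_kR-1)r^p$.
\end{proof}

\begin{remark}\label{rem:iid}
Suppose that $F(x,\cdot)$ is Lipschitz, so that \eqref{eq:lip} applies.
If the samples are i.i.d.\ and $\xi^\circ$ lies in the support of their distribution, then $\theta$ converges almost surely to a positive limit.
For $R=\infty$ and any fixed $k$, the gap thus stays bounded away from zero as $N\to\infty$ and $r\to0$, even if no sample is singular.

Imposing a finite $R$ is the remedy suggested by the theorem of \cite{ZZ}, and the corollary shows the cost of a loose choice.
If a sample is singular, the gap at radius $r=R^{-1/p}$ stays bounded away from zero as $R\to\infty$.
\end{remark}

\subsection{Decision rules and matching upper bounds}

\begin{lemma}\label{lem:rule}
Suppose that $\gamma+\lambda\|\xi-\hx\|^p-G_x\in\cT[g,h]_{2k}$.
\begin{enumerate}
\item[(a)] If $\Xi$ is compact, then a certified rule exists.
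\item[(b)] If no column of $A$ lies in $L$, then there is a certified rule $\pi$ of degree at most $2k$ with $c^\top\pi+d\le\gamma+\lambda\|\xi-\hx\|^p$ on $\Xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $u^0\in P$ and substitute $u=u^0+w$ with $w\in L^\perp$.
The terms of the certificate are nonnegative on $\Xi\times K$, and their sum is affine in $w$.
The set $\Xi\times K$ has interior in $\R^{n_0}\times L^\perp$, so the leading part in $w$ of a nonzero term is nonzero at some point of it.
Scaling $w$ shows that each term has degree at most one in $w$.

In $w$, an SOS has even degree, $g_j$ has degree one for $j\in J_+$, and the other $g_j$ are nonnegative constants.
So in a nonzero term, the SOS factor does not depend on $w$ and at most one index from $J_+$ occurs.
Thus, for $u\in u^0+L^\perp$,
\[
\gamma+\lambda\|\xi-\hx\|^p-G_x(\xi,u)=\tau(\xi)+\sum_{j\in J_+}\pi_j(\xi)g_j(u),\qquad\tau,\pi_j\in\cT[h]_{2k}.
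\]
Comparing the parts linear in $w$ shows that $\beta_x-\sum_{j\in J_+}\pi_ja_j$ takes values in $L$.
In (b) we have $L=\{0\}$, and the inequality follows by setting $u=0$.

In (a), write this $L$-valued map as $\sum_{j\notin J_+}\pi_ja_j$ with polynomials $\pi_j$.
The columns in $L$ generate $L$ as a cone, so they satisfy a linear relation with strictly positive coefficients.
Adding a large multiple of this relation makes these $\pi_j$ positive on $\Xi$.
They then lie in $\cT[h]$ by Schm\"udgen's theorem.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\Xi$ be compact, let $\hx\in\Xi$, and suppose that a certified rule exists.
There are $k_0$ and $C$ such that, for $k\ge k_0$ and $0<r\le1$,
\begin{equation}\label{eq:upper}
F(x,\hx)+Ck^{-2}+Cr+\frac Cr\|\xi-\hx\|^2-G_x\in\cT[g,h]_{2k}.
\end{equation}
If $\hx$ is an interior point and is not singular, the term $Ck^{-2}$ can be omitted.
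\end{proposition}

\begin{proof}
Put $z:=\xi-\hx$ and $t:=\|z\|^2$.
Write $\varphi\preceq\varphi'$ if $\varphi'-\varphi\in\cT[h]$.
The constants $C$ may change from line to line.
They and the $O(1)$ terms do not depend on $k,r,n$ or $\varepsilon$.

\emph{Step 1: two Taylor bounds.}
Suppose that $\varphi$ and $\nabla\varphi$ vanish at $\hx$.
Then $\varphi=\sum_i\ell_i(z)^2\varphi_i$ for some linear forms $\ell_i$ and polynomials $\varphi_i$.
Schm\"udgen's theorem gives $\varphi_i\preceq C$, and hence
\begin{equation}\label{eq:taylor2}
\varphi\preceq Ct.
\end{equation}
For a linear form $\ell$, the polynomial $\varepsilon+\ell^2/(4\varepsilon)-\ell$ is a square.
So every fixed polynomial $\varphi$ satisfies, with a certificate of degree $O(1)$,
\begin{equation}\label{eq:taylor1}
\varphi\preceq\varphi(\hx)+\varepsilon+Ct/\varepsilon\qquad(0<\varepsilon\le1).
\end{equation}

\emph{Step 2: modifying a rule near $\hx$.}
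Choose $D>\max_\Xi t$, so that $D-t\in\cT[h]$, and take $\kappa=\kappa_n(t)$ and $\omega=\omega_n$ from Lemma~\ref{lem:fejer}.
By the Markov--Luk\'acs theorem, a polynomial of degree at most $2n+1$ that is nonnegative on $[0,D]$ equals $t\sigma_1(t)+(D-t)\sigma_2(t)$, with $\sigma_1,\sigma_2$ SOS of degree at most $2n$.
Therefore
\begin{equation}\label{eq:kernel}
\kappa\cdot(1+\omega t)\preceq1\qquad\text{and}\qquad1-\kappa\preceq\omega t,
\end{equation}
both in degree $4n+O(1)$.
Let $\pi^0$ be a certified rule, and define
\[
J:=\{j:\pi^0_j(\hx)>0\},\qquad W_0:=\prod_{j\in J}\frac{\pi_j^0}{\pi_j^0(\hx)},\qquad W:=W_0\cdot\big(1-\tfrac12\nabla W_0(\hx)^\top z\big)^2.
\]
Then $W\in\cT[h]$, $W(\hx)=1$ and $\nabla W(\hx)=0$.
Given a polynomial vector $\delta$ and $\varepsilon\in[0,1)$, put
\[
\pi:=\pi^0+(1-\varepsilon)\kappa W\delta,\qquad\chi_j:=-W\delta_j/\pi_j^0\quad(j\in J).
\]
Each $\chi_j$ is a polynomial, and for $j\in J$,
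\[
\pi_j=\pi_j^0\cdot\Big(\big[1-\kappa\cdot(1+\omega t)\big]+\kappa\cdot\big[1+\omega t-(1-\varepsilon)\chi_j\big]\Big).
\]
By \eqref{eq:kernel}, we have $\pi_j\in\cT[h]_{4n+O(1)}$ as soon as
\begin{equation}\label{eq:criterion}
(1-\varepsilon)\chi_j\preceq1+\omega t\quad\text{in degree }O(1).
\end{equation}

\emph{Step 3: an arbitrary point.}
Let $x'$ be feasible in \eqref{eq:recourse} at $\hx$, and take $\delta:=x'-\pi^0(\hx)$.
Then $A\delta=0$.
For $j\notin J$ we have $\delta_j\ge0$, so $\pi_j\in\cT[h]_{4n+O(1)}$.
For $j\in J$ we have $\chi_j(\hx)\le1$, so \eqref{eq:taylor1} gives $(1-\varepsilon)\chi_j\preceq1+Ct/\varepsilon$.
Thus \eqref{eq:criterion} holds for $\varepsilon:=C/\omega$, and $\varepsilon<1$ once $n$ is at least some $n_0$.
So $\pi$ is a certified rule with
\begin{equation}\label{eq:value}
\pi(\hx)=\varepsilon\pi^0(\hx)+(1-\varepsilon)x'.
\end{equation}

Now let $x'$ be optimal.
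Put $\varphi:=c^\top\pi^0+d$ and $\Delta:=\varphi(\hx)-F(x,\hx)\ge0$.
Then
\[
c^\top\pi+d=F(x,\hx)+\big(\varphi-\varphi(\hx)\big)+\varepsilon\Delta+(1-\varepsilon)\Delta\,(1-\kappa W).
\]
By \eqref{eq:taylor2}, \eqref{eq:kernel} and $0\preceq W\preceq C$, we have $1-\kappa W=(1-W)+W(1-\kappa)\preceq C\omega t$.
Applying \eqref{eq:taylor1} to $\varphi$, with $r$ in place of $\varepsilon$, gives
\[
c^\top\pi+d\preceq F(x,\hx)+r+C/\omega+C(1/r+\omega)t
\]
in degree $4n+O(1)$.
Choose $n:=\max\{n_0,\lfloor\min\{k/4,r^{-1/2}\}\rfloor\}$.
Then $\omega\le C/r$ and $1/\omega\le C(k^{-2}+r)$, and all degrees are less than $2k$ for large $k$.
Now \eqref{eq:upper} follows from \eqref{eq:id1}.

\emph{Step 4: a nonsingular interior point.}
Apply \eqref{eq:value} to a feasible $x'$ of maximal support, and replace $\pi^0$ by the resulting rule.
We may thus assume that $J$ contains the support of every feasible solution at $\hx$.
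Take a strictly complementary optimal pair $(x^*,u^*)$ at $\hx$ \cite{Schr}.
Let $S\subseteq J$ be the support of $x^*$, so that $g_j(u^*)>0$ for $j\notin S$.

If $w$ is orthogonal to $L+\spn\{a_j:j\in S\}$, then $u^*+sw$ is dual optimal for small $s$.
Since $\hx$ is not singular, $w$ is orthogonal to the range of the Jacobian $\beta_x'(\hx)$.
Hence there is a matrix $Y$, whose rows outside $S$ vanish, such that $AY-\beta_x'(\hx)$ has range in $L$.
Take $\varepsilon=0$ and
\[
\delta:=x^*+Yz-\pi^0(\hx)-(\pi^0)'(\hx)z.
\]
For $j\notin J$, the polynomial $\pi_j^0$ has an interior minimum at $\hx$ with value zero, so $\delta_j=0$.
For $j\in J$,
\[
\pi_j^0\cdot(1-\chi_j)=\pi_j^0+W\delta_j=x_j^*+(Yz)_j+O(\|z\|^2).
\]
So $\chi_j(\hx)<1$ for $j\in S$, while for $j\in J\setminus S$ both $\chi_j-1$ and its gradient vanish at $\hx$.
In either case $\chi_j\preceq1+Ct$, by \eqref{eq:taylor1} or \eqref{eq:taylor2}.
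Thus \eqref{eq:criterion} holds for a fixed large $n$.

We now have a fixed $\pi$ with entries in $\cT[h]$ and $\pi(\hx)=x^*$.
The residual $\beta_x-A\pi=-\kappa W\cdot(AY-\beta_x'(\hx))z$ takes values in $L$ and vanishes at $\hx$.
Write it as $\sum_i\rho_i(\xi)l_i$ in a basis $(l_i)$ of $L$.
In \eqref{eq:id1}, bound each $\rho_i\,l_i^\top u$ by \eqref{eq:id2}, each $\rho_i^2$ by \eqref{eq:taylor2}, and $c^\top\pi+d$ by \eqref{eq:taylor1} with $\varepsilon=r$.
This gives \eqref{eq:upper} in a fixed degree, without the term $Ck^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
Part (i) is Lemma~\ref{lem:rule}(a).
The upper bounds in (ii) and (iii) follow from Proposition~\ref{prop:upper}, Lemma~\ref{lem:quad} and $v_p\ge v_0$.
The lower bound in (iii) follows from \eqref{eq:lip} and Corollary~\ref{cor:lower}, with $q$ empty, $R=\infty$ and $\theta\ge1/N$.
\end{proof}

\begin{remark}\label{rem:rule}
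Suppose that $\Xi$ is compact and that \eqref{eq:recourse} has a strictly positive feasible solution at each $\xi\in\Xi$.
Let $A^\dagger$ be the pseudoinverse of $A$.
A partition of unity gives a continuous map $\phi:\Xi\to\ker A$ with $A^\dagger\beta_x+\phi>0$.
Approximating $\phi$ by a polynomial map into $\ker A$ and applying Schm\"udgen's theorem yields a certified rule.

Without strict feasibility, case (i) does occur.
Let $\Xi$ be a polytope, and let the recourse problem express $\xi$ as a convex combination of its vertices.
A certified rule is then a system of nonnegative polynomial barycentric coordinates.
Baumbach and Winter \cite[Theorem~1.2]{BW}, extending Wachspress's result for quadrangles, proved that these exist only if $\Xi$ is affinely equivalent to a product of simplices.
\end{remark}

The next example makes the lower bound explicit, and shows that compactness cannot be dropped from Theorem~\ref{thm:tri}.

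\begin{example}[Newsvendor]\label{ex:news}
Let $X=[0,1]$, $f(x)=x/2$ and
\[
F(x,\xi)=\min\{-x_1':x_1'+x_2'=x,\ x_1'+x_3'=\xi,\ x'\ge0\}=-\min\{x,\xi\}.
\]
Here $L=\{0\}$, the point $\xi=x$ is singular, and $\pi=(0,x,\xi)$ is a certified rule for both supports below.
By Lemma~\ref{lem:rule}(b), a certificate for a sample $\hx$ yields a polynomial $m=\pi_1$ of degree at most $2k$ with $0\le m\le\min\{x,\xi\}$ on $\Xi$ and $\gamma\ge-m(\hx)$.

(a) Let $h=\xi$, so $\Xi=[0,\infty)$.
Then $m$ is bounded, hence constant, hence zero.
Therefore $v_{p,k}(x;r)=0$ for all $x,k,r$ and all data, and the relaxation always chooses $x=0$.
If all observed demands are at least $1$, then \eqref{eq:lip} shows that this choice is worse than $x=1$ by at least $\frac12-r$.

(b) Let $h=(\xi,1-\xi)$, so $\Xi=[0,1]$, and fix $x=\frac12$.
Lemma~\ref{lem:bern}(b) gives $|m''|\le8k^2$ on $[\frac14,\frac34]$.
If $|\hx-\frac12|\le1/(32k^2)$ and $s=1/(16k^2)$, then
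\[
2m(\hx)\le m(\hx+s)+m(\hx-s)+8k^2s^2\le\tfrac12+\hx-\tfrac1{32k^2}.
\]
Since $2\min\{\frac12,\hx\}=\frac12+\hx-|\hx-\frac12|$, it follows that for every $r>0$,
\[
v_{p,k}(\tfrac12;r)-v_0(\tfrac12)\ge\frac1{2N}\sum_{i=1}^N\max\Big\{0,\ \frac1{32k^2}-\big|\hx^{(i)}-\tfrac12\big|\Big\}.
\]
A nonsingular sample at distance $\epsilon$ from the kink thus forces $k\ge(32\epsilon)^{-1/2}$ for consistency.
So $k_0$ in Theorem~\ref{thm:tri}(ii) cannot be chosen independently of the samples.
For i.i.d.\ uniform demands, the right-hand side tends almost surely to $1/(2048k^4)$.
\end{example}

\section{Recourse Matrices with an Effective Order Bound}\label{sec:matrix}

Let $\bar a_j$ be the projection of $a_j$ onto $L^\perp$.
These vectors generate a pointed cone, and $\bar a_j\ne0$ exactly when $j\in J_+$.
Complete recourse matrices are ray-independent, and so is the recourse matrix of the production problem in \cite[Section~5.2]{ZZ}.
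The newsvendor matrix has three distinct rays in the plane, so it is not.

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
(i) For $j\in J_+$, write $\bar a_j=\mu_je_{s(j)}$, where $\mu_j>0$ and the vectors $e_s$ are linearly independent.
By Assumption~\ref{as}, the projection of $\beta_x$ onto $L^\perp$ equals $\sum_s\varphi_se_s$ for affine functions $\varphi_s$ that are nonnegative on $\Xi$.
Their gradients are bounded uniformly in $x\in X$.

Let $x^*$ be optimal at a sample $\hx$.
Then $\varphi_s(\hx)=\sum_{j:s(j)=s}\mu_jx_j^*$.
So there are $\theta_j\ge0$ with
\[
\sum_{j:s(j)=s}\mu_j\theta_j=1\quad\text{for each }s,\qquad x_j^*=\theta_j\varphi_{s(j)}(\hx)\quad\text{for }j\in J_+.
\]
Put $\pi_j:=\theta_j\varphi_{s(j)}$ for $j\in J_+$, and $\pi_j:=x_j^*$ otherwise.
The map $\pi$ is affine and nonnegative on $\Xi$, so $\pi^\top g\in\cT[g,h]_2$ by Farkas' lemma.
Its Jacobian is bounded independently of $x$ and $\hx$.
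The affine map $\beta_x-A\pi$ takes values in $L$ and vanishes at $\hx$.
Hence \eqref{eq:id1} becomes
\[
G_x=F(x,\hx)-\pi^\top g+\sum_{j=1}^{n_0}(\xi_j-\hx_j)\psi_j(u),
\]
where the $\psi_j$ are affine and $|\psi_j|\le\Lambda$ on $P$, with $\Lambda$ independent of $x$ and $\hx$.
By \eqref{eq:id2},
\[
F(x,\hx)+\frac{n_0\Lambda^2}2r+\frac1{2r}\|\xi-\hx\|^2-G_x\in\cT[g,h]_2.
\]
Lemma~\ref{lem:quad} and $v_p\ge v_0$ prove the claim with $C=1+n_0\Lambda^2/2$.

(ii) Pick one column for each ray, and take a minimal linear dependence among their projections.
It can be written as
\[
\sum_{j\in I}\mu_j\bar a_j=\sum_{j\in I'}\mu_j\bar a_j,\qquad\mu_j>0,\quad I\cap I'=\emptyset.
\]
Both index sets are nonempty because the cone is pointed, and $|I|+|I'|\ge3$ because the rays are distinct.
We may assume that $|I'|\ge2$.
Fix $l\in I'$.
By minimality, the vectors $\bar a_j$ with $j\in I\cup\{l\}$ are linearly independent.

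Take $h=(1+\xi,1-\xi)$, the single sample $0$, $d=0$, $f(x)=\frac12(1-x)^2$ and
\[
\beta_x(\xi):=x\Big(\sum_{j\in I}\mu_ja_j+\xi\mu_la_l\Big),\qquad c_j:=\begin{cases}0,&j\in I,\\1,&j\notin I.\end{cases}
\]
The polyhedron $P$ contains $0$.
It has nonempty interior, since there are arbitrarily small $u$ with $a_j^\top u<0$ for all $j\in I$.
The vector $\beta_1(\xi)$ differs from $\sum_{j\in I'}\mu_ja_j+\xi\mu_la_l$ by a constant element of $L$.
This gives an affine certified rule.
So Assumption~\ref{as} holds, and $v_{p,k}$ is finite for all $k\ge p/2$ by \eqref{eq:id1}.

At $x=1$ and $\xi=0$, the recourse value is $0$ and $u^-=0$ is dual optimal.
By linear independence, there is a small $u^+\in L^\perp$ with $a_j^\top u^+=0$ for $j\in I$ and $a_l^\top u^+\ne0$.
It is also dual optimal, so the sample is singular.
Corollary~\ref{cor:lower} gives $v_{p,k}(1;r)\ge c_1k^{-2}$ for all $k$ and $r$, with some $c_1\in(0,1]$.

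Both $v_p$ and $v_{p,k}$ are positively homogeneous in $x$.
The relaxation therefore minimizes $\frac12(1-x)^2+xv_{p,k}(1;r)$ over $[0,1]$, and its minimizer satisfies $1-x\ge c_1k^{-2}$.
Since $v_p\ge0$, the true objective at that point is at least $c_1^2/(2k^4)$.
At $x=1$ it is at most $Cr$, by \eqref{eq:lip}.
\end{proof}

\begin{remark}
The certificate in (i) uses only products of two constraints, so for fixed $p$ the relaxation can be kept of polynomial size.
As the bound is uniform in $x$, its optimal decisions are $Cr$-optimal for the $p$-WDRO problem.
\end{remark}

\section{Standard Moment Relaxations for 1-Wasserstein DRO}\label{sec:p1}

After lifting, $G_x$ contains terms $\zeta_j\psi_j(u)$, which the penalty $\lambda\zeta_j$ has to dominate.
In a quadratic module the multiplier of $\zeta_j$ must be nonnegative everywhere, and a nonconstant affine function $\lambda-\psi_j(u)$ is not.
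The exponent in Theorem~\ref{thm:p1} measures how well such a function can be approximated by an SOS of degree $2k-2$.

\begin{proof}[Proof of Theorem~\ref{thm:p1}]
Put $\ell:=k-1$, so that $\vartheta=1/(4\ell)$.

\emph{Upper bound.}
For a sample $\hx$, the lifted objective is $G_x(\hx,u)+\sum_{j=1}^{2n_0}\zeta_j\psi_j(u)$, where $\psi_j$ is affine and $|\psi_j|\le\Lambda$ on $\{\|u\|_2\le R\}$.
Fix a feasible tms and write $\ang{\cdot}$ for the corresponding functional.
The vector $\ang u$ lies in $P$, so $\ang{G_x(\hx,u)}\le F(x,\hx)$.

Put $\rho_j:=\ang{\zeta_j}\ge0$.
The identity $D\zeta_j(D-\zeta_j)=\zeta_j^2(D-\zeta_j)+(D-\zeta_j)^2\zeta_j$ gives $\ang{\zeta_j^2}\le D\rho_j$.
By the S-lemma, $\Lambda^2-\psi_j^2\in\cQ[R^2-\|u\|_2^2]_2$.
Hence $\ang{\sigma\psi_j^2}\le\Lambda^2\ang\sigma$ for every SOS $\sigma$ of degree at most $2\ell$.
Together with the Cauchy--Schwarz inequality, this gives
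\[
\ang{\zeta_j\psi_j^{2\ell}}^2\le\ang{\zeta_j^2\psi_j^{2\ell-2}}\,\ang{\psi_j^{2\ell+2}}\le\Lambda^{4\ell}D\rho_j.
\]
For $s>0$, the expression $\psi_j^{2\ell}-2\ell s^{2\ell-1}\psi_j+(2\ell-1)s^{2\ell}$ is a nonnegative univariate polynomial in $\psi_j$, hence SOS.
Multiply it by $\zeta_j$, apply the functional and optimize over $s$.
The result is
\[
\ang{\zeta_j\psi_j}\le\rho_j^{1-1/(2\ell)}\ang{\zeta_j\psi_j^{2\ell}}^{1/(2\ell)}\le\Lambda D^\vartheta\rho_j^{1-\vartheta}.
\]
Let $\Phi(\rho):=\Lambda(2n_0D)^\vartheta\rho^{1-\vartheta}$ and $\lambda:=\Phi'(r)$.
By concavity,
\[
\ang{G_x}-F(x,\hx)\le\Phi\big(\ang{\mathbf 1^\top\zeta}\big)\le\Phi(r)+\lambda\big(\ang{\mathbf 1^\top\zeta}-r\big).
\]
This holds for every feasible tms, so $\gamma=F(x,\hx)+\Phi(r)-\lambda r$ is feasible in \eqref{eq:relax1}.
Thus $v_{1,k}\le v_0+\Phi(r)$, which implies \eqref{eq:p1up}.

\emph{Lower bound.}
The example has $G_x=u\xi$, $g=(1-u,1+u)$ and $h=(1-\xi,1+\xi)$.
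For $r\le1$ we have $v_1=r$, and the bound just proved gives $v_{1,k}\le4^\vartheta r^{1-\vartheta}\le2r^{1-\vartheta}$.

Let $(\gamma,\lambda)$ be feasible in \eqref{eq:relax1}.
Evaluation at $\zeta=0$, $u=0$ gives $\gamma\ge0$.
We claim that
\begin{equation}\label{eq:tradeoff}
\gamma\ge\lambda(64\lambda)^{-4\ell}\qquad\text{if }\lambda\ge1\text{ and }\gamma\le1.
\end{equation}
Set $\zeta^-=0$ and $\zeta^+=s$ in the certificate, and separate the term of the constraint $\zeta^+\ge0$:
\[
\gamma+s(\lambda-u)=s\,\sigma(s,u)+\tau(s,u).
\]
Here $\sigma$ is SOS of degree at most $2\ell$, and $\deg\tau\le2k$.
All remaining constraints hold on $[-1,1]^2$, so $\tau\ge0$ there.
On $[0,1]\times[-1,1]$ we have $\tau\le\gamma+\lambda+1\le3\lambda$.
Lemma~\ref{lem:bern}(c), applied in the variable $2s-1$, then gives $\tau\le3\lambda\,6^{2k}$ on $[-1,1]^2$.

Consider the polynomial
\[
\chi(u):=\partial_s\tau(0,u)=\lambda-u-\sigma(0,u),
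\]
which has degree at most $2\ell$.
Since $\tau(0,u)=\gamma$, Lemma~\ref{lem:bern}(a) gives $\chi(u)^2\le12k^2\,36^k\lambda\gamma$ for $|u|\le1$.
On the other hand, $\sigma$ is nonnegative everywhere, so $\chi(2\lambda)\le-\lambda$.
Lemma~\ref{lem:bern}(c) yields
\[
\lambda^2\le(4\lambda)^{4\ell}\cdot12k^2\,36^k\lambda\gamma.
\]
As $12k^2\,36^k\le16^{4k-4}$ for $k\ge2$, this proves \eqref{eq:tradeoff}.

Put $\lambda_0:=r^{-\vartheta}/64$.
It remains to show that $\lambda r+\gamma\ge\lambda_0r$.
This is clear if $\lambda\ge\lambda_0$.
It is also clear if $\lambda_0\le1$, because $\lambda r+\gamma\ge v_1=r$, and if $\gamma>1$, because $\lambda_0r\le1$.
In the remaining case $(\gamma,\lambda_0)$ is also feasible, and \eqref{eq:tradeoff} gives $\gamma\ge\lambda_0(64\lambda_0)^{-4\ell}=\lambda_0r$.
\end{proof}

\begin{remark}\label{rem:p1fix}
Products of constraints do remove this obstruction.
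By Farkas' lemma, $\zeta_j(\Lambda-\psi_j)$ is a nonnegative combination of $\zeta_j$ and the products $\zeta_jg_i$.
If these products are added to \eqref{eq:relax1}, then $\lambda=\Lambda$ and $\gamma_i=F(x,\hx^{(i)})$ are feasible already for $k=1$, and the gap is at most $\Lambda r$.
\end{remark}

\section{Concluding Remarks}

The two hypotheses of \cite{ZZ} examined here play different roles.
For $p=1$, the standard relaxation loses a power of $r$ at every order, and for affine instances adding pairwise products of constraints restores the linear rate.
For unbounded dual variables, no finite family of valid inequalities removes the gap at an interior singular sample.
A remedy by added constraints must therefore cut off part of $\Xi\times P$.
Bounds on $u$ do this, at the cost described in Remark~\ref{rem:iid}.
So does the strengthened relaxation of \cite[Section~4.2]{ZZ}, whose analysis assumes that an optimal basis stays feasible near each sample and thereby excludes singular samples.

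Our lower bounds concern these relaxations, and not the complexity of $p$-WDRO itself.
The counterexamples belong to the model of \cite{ZZ}, but the classifications in Theorems~\ref{thm:tri} and \ref{thm:matrix} require a constant cost vector, and the first also requires interior samples.
We do not know the right replacement for \eqref{eq:singular} when the cost vector depends on $\xi$ or a sample lies on the boundary of $\Xi$.

\end{document}
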